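# ON THE OPTIMAL RATE OF QUANTILE SENSITIVITY ESTIMATION WITHOUT SECOND-ORDER DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The central limit theorem of Peng, Fu, Glynn, and Hu (2017) for quantile sensitivity estimators requires second-order derivatives of the output distribution function. We determine the best rate when this requirement is removed and the generalized likelihood ratio weights have $p\ge1$ moments. If the probability level is drawn from a measure of lower Hausdorff dimension $d$, the optimal exponent is $(p-1+d)/(2p)$. The lower bound holds for every adaptive black-box algorithm, with smoothness assumed in only one input and the parameter. It is matched by the generalized likelihood ratio estimator for $p\ge2$. It is matched by conditional Monte Carlo for all $p\ge1$ when the output is monotone in that input and the pathwise derivative has all moments. In particular, square-integrable weights give rate $n^{-1/2}$ at almost every level, but the optimal rate at a prescribed level is $n^{-1/4}$. This barrier can occur at almost every parameter value of a single model.

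## 1 INTRODUCTION

Risk limits and service guarantees are usually stated as quantiles at a prescribed probability level. Adjusting a system to meet them calls for the derivative of the quantile with respect to a design parameter, and this derivative typically has to be simulated.

Available methods include the batched estimator of Hong (2009), the kernel estimator of Liu and Hong (2009), and the conditional Monte Carlo (CMC) estimator of Fu et al. (2009). The generalized likelihood ratio (GLR) estimator of Lei et al. (2018) builds on Peng et al. (2018). Extensions to distortion risk measures appear in Glynn et al. (2021) and Cao et al. (2026).

The main attraction of CMC and GLR is the rate $n^{-1/2}$. Peng et al. (2017) proved a central limit theorem for both, using moment conditions and a differentiability condition, A3, on the density and the distribution sensitivity. They observed that some condition of this kind is generally needed for their estimators. The more general theorem of Glynn et al. (2020) also differentiates the estimated function at the estimated point. These results leave open whether a better algorithm, or more moments, could remove the condition, and how much accuracy is lost without it.

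In this work, we answer these questions. With square-integrable weights, no black-box algorithm can guarantee a rate faster than $n^{-1/4}$ at a prescribed level, and GLR attains this rate. No integrability condition on the weights short of boundedness restores $n^{-1/2}$ at that level. More generally, we find the optimal exponent for every distribution of the level. The lower bounds allow adaptive sampling, arbitrary parameter changes, and exact integration over one input. To our knowledge, such bounds have not appeared in the literature.

Several ingredients are classical. The relation between integrability of a derivative and the dimension of its singular points is standard for Sobolev functions (Evans and Gariepy 1992, Jaffard 2000). Hiding a mean in a random table goes back to Bakhvalov (1959). Randomization over infinitely many scales is used for individual lower rates in Antos et al. (2000). For a fixed sample size, our bound follows the modulus of continuity principle of Donoho and Liu (1991). Hirano and Porter (2012) give related impossibility results for directionally differentiable functionals, where the rate remains $n^{-1/2}$.

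The difficulty here is that a model with a singularity at its quantile may reveal the quantile through the position of that singularity. We therefore place singularities at a Cantor set of candidate quantiles. This set is rich enough to conceal the true quantile at infinitely many scales, and thin enough to cost nothing in the exponent.

Section 2 formulates the problem and states the results, which are proved in Section 3. Section 4 gives an explicit example, and Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $Z=h(X;\theta)$ have distribution function $F(\cdot;\theta)$ and $\alpha$-quantile $q_\alpha(\theta)$, where the law of $X$ does not depend on $\theta\in\mathbb R$. We omit $\theta$ when it is fixed. Write $H_1(\gamma)=\partial_\theta F(\gamma;\theta)$ and $H_2(\gamma)=f(\gamma)$, where $f$ is the density of $Z$. Let $1\le p<\infty$. The following conditions refer to the parameter value under consideration.

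**B0** For every $\alpha\in(0,1)$, we have $f(q_\alpha)>0$ and
$$D_\alpha(\theta)\doteq\frac{dq_\alpha(\theta)}{d\theta}=-\frac{H_1(q_\alpha)}{H_2(q_\alpha)}.$$

**B1** There are weights $\Psi_j=\Psi_j(X)$ with $E|\Psi_j|^p<\infty$ and $H_j(\gamma)=E[\Psi_j\mathbf 1\{Z\le\gamma\}]$ for all $\gamma$, $j=1,2$.

Condition A3 of Peng et al. (2017) says that $H_1$ and $H_2$ are differentiable. We do not assume it.

Let $\mathbb P_n$ denote the average over $n$ independent runs, and let $Z_{i:n}$ be the order statistics of the outputs. The non-batched estimators are
$$\widehat D_n=\widehat D_n(Z_{\lceil\alpha n\rceil:n}),\qquad \widehat D_n(\gamma)=-\frac{\mathbb P_n\Phi^{(1)}(\cdot,\gamma)}{\mathbb P_n\Phi^{(2)}(\cdot,\gamma)}.$$
GLR uses $\Phi^{(j)}(X,\gamma)=\Psi_j\mathbf 1\{Z\le\gamma\}$. CMC needs an input that can be integrated out. Subscripts on $h$ denote partial derivatives.

**B2** $X=(\eta,\xi)$, where $\eta$ is independent of $\xi$ and has a positive $C^1$ density $g$ on $\mathbb R$. For each $\xi$, the *section* $(\eta,\theta)\mapsto h(\eta,\xi;\theta)$ is $C^1$, and $\eta\mapsto h$ maps $\mathbb R$ onto $\mathbb R$ with $h_\eta>0$. The functions $R_1=-gh_\theta/h_\eta$ and $R_2=g/h_\eta$ are locally absolutely continuous in $\eta$, and the weights in B1 are $\Psi_j=\partial_\eta R_j/g$. All moments of $h_\theta(X;\theta)$ are finite.

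These are the usual GLR weights,
$$\Psi_2=\frac{g'}{g\,h_\eta}-\frac{h_{\eta\eta}}{h_\eta^2},\qquad \Psi_1=-h_\theta\Psi_2-\frac{h_{\eta\theta}}{h_\eta}.\tag{1}$$
CMC uses $\Phi^{(j)}(X,\gamma)=G_j(\xi,\gamma)$, the value of $R_j$ at the root $\eta$ of $h=\gamma$. We write $\mathcal M_p$ for the class of models satisfying B0–B2. The input $\xi$ collects all remaining randomness, and $h$ need only be measurable in it.

**Definition 1** An *algorithm* is given the input law, the pair $(\alpha,\theta)$, and a budget $n$. It successively chooses at most $n$ values of $\xi$, receives the entire section $h(\cdot,\xi;\cdot)$ for each, and returns a number $\widetilde D_n$. Its choices and output are measurable functions of $(\alpha,\theta)$, an independent random seed, and the answers so far. It *misses the rate* $r_n$ at $(\alpha,\theta)$ if $|\widetilde D_n-D_\alpha(\theta)|/r_n\to\infty$ in probability along a subsequence of budgets.

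*Remark.* The definition covers CMC, GLR with weights (1), batching, kernel smoothing, and finite differences. Each may be combined with importance sampling, stratification, or quasi-Monte Carlo.

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure, so that $\mathcal H^0$ is counting measure and $\mathcal H^1$ is Lebesgue measure. Let $\dim_H$ denote Hausdorff dimension, and define
$$\rho(p,d)\doteq\frac{p-1+d}{2p},\qquad 0\le d\le1 .$$

**Theorem 1** Assume B0 and B1, and let $0\le d\le 1$. Then $\widehat D_n-D_\alpha=O_P(n^{-\rho(p,d)})$ for $\mathcal H^d$-almost every $\alpha$, for

(i) the GLR estimator, if $d\le p-1$, and hence for all $d$ if $p\ge2$;

(ii) the CMC estimator, if B2 holds and $d<1$.

For $d=0$ the conclusion holds at every level. Our main result is the converse.

**Theorem 2** Let $C\subset(0,1)$ be compact, and let $\nu$ be a Borel probability measure on $C\times\mathbb R$. Suppose that one of the following holds:

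(i) $0\le d\le1$, $C$ can be covered by $O(\delta^{-d})$ intervals of length $\delta$ as $\delta\downarrow0$, and $0<r_n=o(n^{-\rho(p,d)})$;

(ii) $\dim_HC<d\le1$ and $r_n=n^{-\rho(p,d)}$;

(iii) $C$ has Lebesgue measure zero and $r_n=n^{-1/2}$.

Then for every algorithm there is a model on which it misses the rate $r_n$ at $\nu$-almost every $(\alpha,\theta)$. The model belongs to $\mathcal M_p$ at every $\theta$, and $\sup_\theta E|\Psi_j|^p<\infty$.

In case (iii), one can also require $\sup_\theta E\varphi(|\Psi_j|)<\infty$ for any given nondecreasing $\varphi:[0,\infty)\to[0,\infty)$. In all cases, if $\nu$ is carried by $C\times\{0\}$, the sections can be taken $C^\infty$.

*Remark.* Take $p=2$, $d=0$, and $C=\{0.99\}$ in (i), and let $\theta$ be Gaussian under $\nu$. For any algorithm and any $r_n=o(n^{-1/4})$, a single model makes the algorithm miss $r_n$ at level $0.99$ for almost every $\theta$. For each $d$, there is a point, a self-similar Cantor set, or an interval that satisfies (i) and has $0<\mathcal H^d(C)<\infty$. Thus no rate in Theorem 1 can be improved by a prescribed factor tending to zero.

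For a Borel probability measure $\mu$ on $(0,1)$, its lower Hausdorff dimension is $\dim\mu=\inf\{\dim_HE:E\text{ Borel},\ \mu(E)>0\}$.

**Corollary 1** Fix $\theta$ and $\mu$. Call $\rho\ge0$ attainable if some algorithm has error $O_P(n^{-\rho})$ at $\mu$-almost every level in every model of $\mathcal M_p$. The supremum of the attainable exponents is
$$\frac{p-1+\dim\mu}{2p}.$$
For $p\ge2$, the exponent $1/2$ is attainable if and only if $\mu$ is absolutely continuous.

Confidence intervals remain available without A3. We use the device of Berger and Boos (1994), with the quantile as nuisance parameter. Fix $\epsilon\in(0,1)$, and let $z$ be the $(1-\epsilon/4)$-quantile of the standard normal law. Let $\Gamma_n$ be the interval between the order statistics of ranks $\alpha n\pm z\sqrt{n\alpha(1-\alpha)}$, rounded outward. For GLR, put
$$\widehat\sigma_n^2(\gamma)=\frac{\mathbb P_n\big(\Phi^{(1)}(\cdot,\gamma)+\widehat D_n(\gamma)\Phi^{(2)}(\cdot,\gamma)\big)^2}{\big(\mathbb P_n\Phi^{(2)}(\cdot,\gamma)\big)^2}.$$
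Let $\mathcal I_n$ be the smallest interval containing $\widehat D_n(\gamma)\pm z\widehat\sigma_n(\gamma)/\sqrt n$ for all $\gamma\in\Gamma_n$. Set $\mathcal I_n=\mathbb R$ if any of these quantities is undefined.

**Corollary 2** Under B0 and B1 with $p\ge2$, we have $\liminf_nP(D_\alpha\in\mathcal I_n)\ge1-\epsilon$ at every level. For each $d\in[0,1]$, the length of $\mathcal I_n$ is $O_P(n^{-\rho(p,d)})$ at $\mathcal H^d$-almost every level.

*Remark.* The interval uses neither $p$ nor $d$, and needs no estimates of second-order derivatives. Theorem 2, applied to the midpoint of a competing interval with the same coverage guarantee, shows that these rates for the length are optimal.

## 3 ASYMPTOTIC ANALYSIS

We first bound the effect of estimating the quantile. We then construct the hard models and prove the results of Section 2.

### 3.1 Local Bounds

By B1, $f$ is continuous and bounded by $E|\Psi_2|$. Together with B0, this implies that order statistics of rank $\alpha n+O(\sqrt n)$ equal $q_\alpha+O_P(n^{-1/2})$ (Serfling 1980, Chapter 2). Put $\Psi=|\Psi_1|+|\Psi_2|$, and consider the property
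$$E[\Psi\mathbf 1\{|Z-q_\alpha|\le r\}]=O(r^{2\rho}),\qquad r\downarrow0.\tag{2}$$

**Lemma 1** Under B0 and B1, property (2) holds with $\rho=\rho(p,d)$ for $\mathcal H^d$-almost every $\alpha$.

*Proof.* Let $m(B)=E[\Psi^p\mathbf 1\{Z\in B\}]$. Let $N$ be the set of $x$ with $\limsup_{r\downarrow0}r^{-d}m([x-r,x+r])=\infty$. It is empty if $d=0$.

For $d>0$, fix $M,\varepsilon>0$. The Vitali covering lemma gives disjoint intervals of radii $r_i\le\varepsilon$ and masses at least $Mr_i^d$ whose fivefold enlargements cover $N$. Since $\sum_i(10r_i)^d\le10\,m(\mathbb R)/M$, we get $\mathcal H^d(N)=0$. As $F$ is Lipschitz, $\mathcal H^d(F(N))=0$.

For $\alpha\notin F(N)$, we have $q_\alpha\notin N$. Hölder's inequality then bounds the left side of (2) by $O(r^{d/p}r^{1-1/p})$. □

**Lemma 2** Assume B0, B1, and (2) with $0\le\rho\le1/2$. For GLR assume $\rho\le1-1/p$, and for CMC assume B2 and $\rho<1/2$. Then, for every $M$, uniformly over $|\gamma-q_\alpha|\le Mn^{-1/2}$,
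$$\mathbb P_n\Phi^{(2)}(\cdot,\gamma)=f(q_\alpha)+o_P(1),\qquad \widehat D_n(\gamma)-D_\alpha=O_P(n^{-\rho}).$$

*Proof.* Write $q=q_\alpha$. Under B2, let $B_j=\int|G_j(\xi,\gamma)|\,d\gamma$. A change of variables gives $B_2=1$ and $B_1=E[|h_\theta|\mid\xi]$, so both have all moments. Also, almost surely,
$$G_j(\xi,\gamma)=E[\Psi_j\mathbf 1\{Z\le\gamma\}\mid\xi]\quad\text{for all }\gamma.\tag{3}$$
Indeed, the two sides differ by a constant because $g\Psi_j=\partial_\eta R_j$. The constant is zero because the left side is integrable and the right side vanishes at $-\infty$.

Let $\Omega(r)=\Psi\mathbf 1\{|Z-q|\le r\}$ for GLR, and let $\Omega(r)$ be its conditional expectation given $\xi$ for CMC. In both cases,
$$\sup_{|\gamma-q|\le r}|\Phi^{(j)}(X,\gamma)-\Phi^{(j)}(X,q)|\le\Omega(r).$$
By (2) and Markov's inequality, $\mathbb P_n\Omega(Mn^{-1/2})=O_P(n^{-\rho})$. It is also $o_P(1)$, since $E\Omega(r)\to0$.

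It remains to consider $\mathbb P_n\Phi^{(j)}(\cdot,q)-H_j(q)$, which is $o_P(1)$ by the law of large numbers. Let $\kappa=1/(1-\rho)\in[1,2]$. For centered i.i.d. variables, $E|\sum_{i\le n}Y_i|^\kappa\le2nE|Y_1|^\kappa$ (von Bahr and Esseen 1965). Hence this term is $O_P(n^{-\rho})$ provided that $\Phi^{(j)}(X,q)\in L^\kappa$.

For GLR this follows from $\kappa\le p$. For CMC with $\rho=0$ it follows from (3). For CMC with $0<\rho<1/2$, we have $\kappa-1<2\rho$, so we can choose $a\in(0,1)$ with $2\rho a>\kappa-1$. Averaging over $\gamma\in[q,q+r]$ gives $|G_j(\xi,q)|\le B_j/r+\Omega(r)$. Taking $r=t^{-a}$, we obtain, as $t\to\infty$,
$$P(|G_j(\xi,q)|>2t)\le P(B_j>t^{1-a})+t^{-1}E\Omega(t^{-a})=O(t^{-1-2\rho a}).$$
Thus $G_j(\xi,q)\in L^\kappa$. Taking the ratio and using $f(q)>0$ completes the proof. □

*Remark.* Bounded weights satisfy (2) with $\rho=1/2$ at every level. GLR then has rate $n^{-1/2}$ everywhere, so Theorem 2(iii) cannot be extended to bounded weights.

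### 3.2 Models with a Concealed Quantile

Let $\eta$ be standard logistic, with distribution function $\bar g$, so that $g\le1$ and $|g'/g|\le1$. Let $\xi=(U,V)$ be uniform on $(0,1)^2$ and independent of $\eta$. For a measurable table $s:(0,1)\to\{0,1\}$, put
$$W=\eta+s(U),\qquad \tau=\int_0^1s(u)\,du .$$
The distribution function of $W$ is $(1-\tau)\bar g(w)+\tau\bar g(w-1)$. Denote its $\alpha$-quantile by $Q(\alpha,\tau)$.

Fix a compact interval $J\subset(0,1)$ with $C$ in its interior. By implicit differentiation, both partial derivatives of $Q$ are continuous and positive. They therefore lie in $[1/L,L]$ on $J\times[0,1]$ for some $L\ge1$. Set $c=2L+2$.

The construction has the following parameters, for $k\ge1$:

- budgets $n_1\le n_2\le\cdots$ that are powers of 4, and scales $\delta_k=n_k^{-1/2}$;
- sets $E_k\subset J$, each a union of at most $M_k$ closed intervals of length at most $\delta_k$, where $M_k\ge1$;
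- slopes $A_k\ge1$ with $A_k\ell_k\le1$, where $\ell_k\doteq\min\{1,2^{k^2}M_k\delta_k\}$.

**The random table.** Let the digits $\omega_k$ be independent and uniform on $\{0,\ldots,2^k-1\}$, and put
$$t_k=\tfrac12+4^{-k}\delta_k\omega_k .$$
Divide $I_k=[2^{-k},2^{1-k})$ into $N_k=4^kn_k^2$ equal cells. The number $t_kN_k$ is an integer not exceeding $N_k$. Let $s=1$ on a uniformly chosen set of exactly $t_kN_k$ cells and $s=0$ on the others, independently over $k$. Then
$$\tau=\tfrac12+\sum_{k\ge1}8^{-k}\delta_k\omega_k.\tag{4}$$
The terms with index at least $k$ sum to at most $\delta_k$. Thus each choice of $(\omega_1,\ldots,\omega_{k-1})$ confines $\tau$ to a closed subinterval of $[0,1]$ of length at most $\delta_k$. Let $T_k$ be the union of these intervals, of which there are at most $2^{k^2}$.

**The candidate quantiles.** The set $S_k=Q(E_k\times T_k)$ is a union of at most $2^{k^2}M_k$ closed intervals of length at most $2L\delta_k$. Its diameter is at most $2L$. Its closed $\delta_k$-neighborhood therefore has measure at most $c\ell_k$.

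Choose a $C^\infty$ function $b_k$ supported in that neighborhood, with $\mathbf 1_{S_k}\le b_k\le1$, and define
$$y_k(w)=A_k\int_{-\infty}^wb_k(x)\,dx,\qquad \Lambda_k=1+2\|y_k'\|_\infty+2\|y_k''\|_\infty .$$
The function $y_k$ is nondecreasing, takes values in $[0,c]$, and has slope $A_k$ on $S_k$. It does not depend on the table.

**The models.** We use two versions. In the first, the phases $\beta_k$ are uniform on $[0,2\pi)$ and are drawn independently of each other and of the table:
$$h=W+\sum_{k\ge1}2^{-k}\,\frac{\sin(\Lambda_k\theta+\beta_k)}{\Lambda_k}\,y_k(W).\tag{5}$$
The second has $C^\infty$ sections. With $K$ defined by $V\in I_K$, it is
$$h=W+\frac{\sin(\Lambda_K\theta)}{\Lambda_K}\,y_K(W).\tag{6}$$
The table and the phases are part of the model and stay fixed during simulation.

**Lemma 3** Every realization of (5) or (6) belongs to $\mathcal M_1$ at every $\theta$. For every nondecreasing convex $\varphi\ge0$ and $j=1,2$,
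$$\sup_\theta E\varphi(|\Psi_j|)\le\varphi(4c)+c\sum_k2^{-k}\ell_k\,\varphi(4c+2A_k).\tag{7}$$
Moreover,
$$D_\alpha(\theta)=\sum_k2^{-k}a_k\,y_k(Q(\alpha,\tau)),\tag{8}$$
where $a_k=\cos(\Lambda_k\theta+\beta_k)$ in model (5), and $a_k=1$ in model (6) at $\theta=0$.

*Proof.* In (5), the series for $h$, $h_\eta$, $h_{\eta\eta}$, and $h_\theta$ converge uniformly. In both models,
$$\tfrac12\le h_\eta\le\tfrac32,\qquad |h_{\eta\eta}|\le\tfrac12,\qquad |h_\theta|\le c .$$
Since $\int y_k'\le c$, the function $h_\theta$ is absolutely continuous in $\eta$. Its derivative is bounded in absolute value by $\sum_k2^{-k}y_k'(W)$ in (5), and by $y_K'(W)$ in (6).

By (1), $|\Psi_2|\le4$ and $|\Psi_1|\le4c+2|h_{\eta\theta}|$. Jensen's inequality in (5), or conditioning on $K$ in (6), gives
$$E\varphi(|\Psi_j|)\le\sum_k2^{-k}E\varphi(4c+2y_k'(W)).$$
Now (7) follows from $y_k'\le A_k$ and $P(y_k'(W)\ne0)\le c\ell_k$. In particular, the weights are integrable, because $A_k\ell_k\le1$.

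The conditional distribution function of $Z$ given $\xi$ is $\bar g$ evaluated at the root of $h=\gamma$. Its derivatives in $\theta$ and $\gamma$ are $G_1$ and $G_2$, which are continuous and uniformly bounded. Hence $F$ is $C^1$, $H_j=EG_j$, and $f>0$. The implicit function theorem gives B0. Since $R_j\to0$ as $\eta\to-\infty$, integrating $g\Psi_j=\partial_\eta R_j$ gives (3), and thus B1 with $p=1$. Condition B2 follows from the bounds above.

In (5), $Z$ is a fixed increasing function of $W$. Its quantile is that function evaluated at $Q(\alpha,\tau)$, and differentiation gives (8). In (6) at $\theta=0$, we have $Z=W$ and
$$H_1(\gamma)=-E[g(\gamma-s(U))y_K(\gamma)]=-f(\gamma)\sum_k2^{-k}y_k(\gamma),$$
which again gives (8). □

**Lemma 4** Let $\Delta_k=2^{-10k}A_k\delta_k/L$ and $\alpha\in E_k$. Consider model (5) at any $\theta$, or model (6) at $\theta=0$. Every algorithm with budget $n\le n_k$ satisfies
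$$P\big(|\widetilde D_n-D_\alpha(\theta)|<\Delta_k/2\big)\le4\cdot2^{-k},$$
where the probability is over the table, the phases, and the seed.

*Proof.* Let $\mathcal F$ be generated by the seed, the phases, and the restriction of $s$ to the complement of $I_k$. It determines all digits except $\omega_k$, and it is independent of $(\omega_k,s|_{I_k})$. Given $\mathcal F$, formula (8) leaves $2^k$ candidates for $D_\alpha(\theta)$, one for each value of $\omega_k$.

*Step 1: the candidates are separated.* By (4), the corresponding values of $\tau$ are at least $8^{-k}\delta_k$ apart and lie in one of the intervals forming $T_k$. The values of $Q(\alpha,\tau)$ are thus at least $8^{-k}\delta_k/L$ apart, and the segments joining them lie in $S_k$. So any two values of $2^{-k}y_k(Q(\alpha,\tau))$ differ by at least
$$16^{-k}A_k\delta_k/L=64^k\Delta_k .$$
In model (6), every term of (8) is nondecreasing in $\tau$. The candidates are therefore at least $\Delta_k$ apart.

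In model (5), condition on the other digits and the other phases. The difference of two candidates is $a+b\cos(\Lambda_k\theta+\beta_k)$, with $a,b$ fixed and $|b|\ge64^k\Delta_k$. The cosine of a uniform angle falls in an interval of length $\lambda\le2$ with probability at most $\frac2\pi\arcsin\sqrt{\lambda/2}\le\sqrt{\lambda/2}$. Hence the two candidates are closer than $\Delta_k$ with probability at most $8^{-k}$. There are fewer than $4^k$ pairs.

In both models, then, the candidates are $\Delta_k$-separated on an $\mathcal F$-measurable event of probability at least $1-2^{-k}$.

*Step 2: the answers reveal little about $\omega_k$.* Given $\mathcal F$, the algorithm is deterministic, and the answer to a query $(u,v)$ is determined by the query and the bit $s(u)$. Adding unused inspections if necessary, suppose that exactly $n_k$ distinct cells of $I_k$ are inspected. The output is a function of the string $\mathbf b\in\{0,1\}^{n_k}$ of their bits, listed in order of first inspection.

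Each string determines an ordered list of distinct cells, and it occurs exactly when those cells carry those bits. Given $\mathcal F$ and $\omega_k$, the law of $\mathbf b$ is therefore that of $n_k$ draws without replacement from $N_k$ bits, of which a fraction $t_k$ are ones.

This law is within total variation distance $n_k^2/N_k=4^{-k}$ of sampling with replacement. The relative entropy of Bernoulli$(t_k)$ with respect to Bernoulli$(1/2)$ is at most $4(t_k-\frac12)^2\le4^{1-k}/n_k$. By Pinsker's inequality, the law of $\mathbf b$ is consequently within
$$4^{-k}+\sqrt2\,2^{-k}\le2\cdot2^{-k}$$
of the uniform law on $\{0,1\}^{n_k}$.

*Step 3: conclusion.* On the separation event, any output is at distance less than $\Delta_k/2$ from at most one candidate. If $\mathbf b$ were uniform and independent of $\omega_k$, the conditional probability of success would be at most $2^{-k}$. Step 2 adds at most $2\cdot2^{-k}$, and failure of separation adds at most $2^{-k}$. □

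### 3.3 Main Results

*Proof of **Theorem 1**.* We have $\rho(p,d)\le1-1/p$ exactly when $d\le p-1$, and $\rho(p,d)<1/2$ exactly when $d<1$. Combine Lemmas 1 and 2 with $Z_{\lceil\alpha n\rceil:n}-q_\alpha=O_P(n^{-1/2})$. □

*Proof of **Theorem 2**.* In each case we choose the parameters so that the right side of (7) is finite for the required $\varphi$, and
$$n_k\to\infty,\qquad r_{n_k}/\Delta_k\to0,\qquad\text{each }\alpha\in C\text{ lies in infinitely many }E_k.\tag{9}$$
In cases (i) and (ii), take $A_k=\ell_k^{-1/p}$. Then $A_k\ge1$, $A_k\ell_k\le1$, and $\ell_k(4c+2A_k)^p\le(4c+2)^p$. So (7) is finite for $\varphi(t)=t^p$.

*Case (i).* Let $E_k$ cover $C$, with $M_k=c'\delta_k^{-d}$ for a constant $c'\ge1$. Then
$$\Delta_k\ge\frac{2^{-10k-k^2}}{c'L}\,n_k^{-\rho(p,d)}.$$
Choose $n_k$ strictly increasing and so large that $r_{n_k}n_k^{\rho(p,d)}\le2^{-11k-k^2}$. This gives (9).

*Case (ii).* Fix $d'$ with $\dim_HC<d'<d$, and set $\delta_k=2^{-k^3}$. For each $i\ge1$, cover $C$ by closed subintervals $I$ of $J$, of positive lengths $|I|$, with $\sum|I|^{d'}\le2^{-i}$. Pool all these covers, and let $E_k$ be the union of the intervals with $\delta_{k+1}<|I|\le\delta_k$. Their number is at most $M_k=\delta_{k+1}^{-d'}$.

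Every point of $C$ lies in arbitrarily short intervals of the pool, and hence in infinitely many $E_k$. Since $\delta_k/\delta_{k+1}=2^{O(k^2)}$, we have $\ell_k\le2^{O(k^2)}\delta_k^{1-d'}$. Consequently,
$$r_{n_k}/\Delta_k\le2^{O(k^2)}\,2^{-k^3(d-d')/p}\to0 .$$

*Case (iii).* Replace $\varphi(t)$ by its convex majorant $t^p+\int_0^{t+1}\varphi(x)\,dx$, and take $A_k=2^{11k}$. Let $M_k$ be the number of closed dyadic intervals of length $\delta_k$ that meet $C$, and let $E_k$ be their union intersected with $J$. As $C$ is compact and null, $M_k\delta_k\to0$ when $\delta_k\to0$. We can thus choose $n_k$ strictly increasing and so large that
$$\ell_k\{A_k+\varphi(4c+2A_k)\}\le1 .$$
Then (7) is finite and $r_{n_k}/\Delta_k=L2^{-k}$.

It remains to select one model. Use (5), or use (6) if $\nu$ is carried by $C\times\{0\}$. For a fixed table and fixed phases, let $\pi_k(\alpha,\theta)$ be the probability over the seed that $|\widetilde D_{n_k}-D_\alpha(\theta)|<\Delta_k/2$. Lemma 4 and Tonelli's theorem give
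$$E\int\sum_k\mathbf 1\{\alpha\in E_k\}\,\pi_k(\alpha,\theta)\,d\nu\le4 .$$
Fix a table and phases for which the integral is finite. In this model, for $\nu$-almost every $(\alpha,\theta)$, we have $\pi_k(\alpha,\theta)\to0$ along the infinitely many $k$ with $\alpha\in E_k$. By (9), the algorithm misses the rate $r_n$ there. Lemma 3 supplies the stated properties of the model. □

*Remark.* A single scale shows that A3 gives no better guarantee uniformly over models. Given $n$ and $\alpha$, let every $n_k$ be the least power of 4 that is at least $n$. Take $E_4=\{\alpha\}$, all other $E_k$ empty, $M_k=1$, and $A_k=\ell_k^{-1/p}$. At $\theta=0$, model (6) then has $H_1,H_2\in C^\infty$, and $E|\Psi_j|^p$ is bounded independently of $n$. By Lemma 4, for some table the error is at least a constant times $n^{-(p-1)/(2p)}$ with probability at least $3/4$.

*Proof of **Corollary 1**.* If $d=0$ or $d<\dim\mu$, every $\mathcal H^d$-null set is $\mu$-null. So $\rho(p,d)$ is attainable by Theorem 1(ii).

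If $\dim\mu<d\le1$, inner regularity gives a compact $C$ with $\mu(C)>0$ and $\dim_HC<d$. Apply Theorem 2(ii) to the normalized restriction of $\mu$ to $C$, with $\theta$ fixed. It shows that $\rho(p,d)$ is not attainable. Theorem 2(i) with $d=1$ likewise excludes all exponents above $1/2$. This proves the formula.

For $p\ge2$ and absolutely continuous $\mu$, Theorem 1(i) with $d=1$ attains $1/2$. Any other $\mu$ charges a compact Lebesgue-null set, and Theorem 2(iii) applies. □

*Proof of **Corollary 2**.* The binomial central limit theorem gives $P(q_\alpha\in\Gamma_n)\to1-\epsilon/2$.

The variable $\Phi^{(1)}(X,q_\alpha)+D_\alpha\Phi^{(2)}(X,q_\alpha)$ is centered and square-integrable. If its variance is positive, the central limit theorem and Slutsky's lemma show that $\widehat D_n(q_\alpha)\pm z\widehat\sigma_n(q_\alpha)/\sqrt n$ covers $D_\alpha$ with limiting probability $1-\epsilon/2$. If its variance is zero, $\widehat D_n(q_\alpha)=D_\alpha$ with probability tending to one. A union bound proves the coverage claim.

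The endpoints of $\Gamma_n$ are $q_\alpha+O_P(n^{-1/2})$. At the levels given by Lemma 1, Lemma 2 yields $\sup_{\Gamma_n}|\widehat D_n(\gamma)-D_\alpha|=O_P(n^{-\rho(p,d)})$. Together with $\mathbb P_n\Psi^2=O_P(1)$, it also yields $\sup_{\Gamma_n}\widehat\sigma_n(\gamma)=O_P(1)$. The bound on the length follows. □

## 4 AN EXPLICIT EXAMPLE

The loss of rate can be computed exactly in a Gaussian model. Let $\eta\sim N(0,1)$, let $y(t)=\operatorname{sgn}(t)|t|^\lambda$ with $1/2<\lambda<1$, and set
$$Z(\theta)=\eta+\int_\eta^{\eta+\theta}y(t)\,dt .$$
For small $|\theta|$ this is increasing in $\eta$. Hence $D_\alpha(0)=y(z_\alpha)$, where $z_\alpha$ is the standard normal quantile. At $\theta=0$, the weights are
$$\Psi_2=-\eta,\qquad\Psi_1=|\eta|^{1+\lambda}-\lambda|\eta|^{\lambda-1},$$
and both are square-integrable.

CMC returns $y(Z_{\lceil\alpha n\rceil:n})$. GLR differs from this by $O_P(n^{-1/2})$, because the classes $\{\Psi_j\mathbf 1\{Z\le\gamma\}:\gamma\in\mathbb R\}$ are Donsker for square-integrable weights (Peng et al. 2017, Lemma 4). At the median, both estimators therefore satisfy
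$$n^{\lambda/2}(\widehat D_n-D_{1/2})\xrightarrow{d}\operatorname{sgn}(Y)|Y|^\lambda,\qquad Y\sim N(0,\pi/2).$$
As $\lambda\downarrow1/2$, the exponent approaches $1/4$.

This example limits only these two estimators, since an algorithm that recognized the cusp could guess that the median lies there. The candidate quantiles of Section 3.2 rule out such guessing. Table 1 lists some of the resulting exponents.

| | $\dim\mu=0$ | $\dim\mu=1/2$ | $\dim\mu=1$ |
|---|---|---|---|
| $p=1$ | $0$ | $1/4$ | $1/2$ |
| $p=2$ | $1/4$ | $3/8$ | $1/2$ |
| $p=4$ | $3/8$ | $7/16$ | $1/2$ |

Table 1: Supremum of the attainable exponents over $\mathcal M_p$. A prescribed level has $\dim\mu=0$.

## 5 CONCLUSION

Without second-order differentiability, the optimal exponent over $\mathcal M_p$ is determined by the moments of the weights and the dimension of the distribution of levels. The existing non-batched estimators already match it, even against adaptive black-box algorithms. The lower bounds do not address classes with additional smoothness in the remaining inputs or in the parameter. For a general measure with $0<\dim\mu<1$, we have not determined whether the supremum in Corollary 1 is attained.
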